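\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathbf i}
\newcommand{\g}{\mathfrak g}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\F}{\mathrm F}
\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{coro}[Th]{Corollary}
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Ass}[Th]{Assumption}

\begin{document}
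\title[Factor models for aggregated comparisons]{Skew-Symmetric Factor Models for Aggregated Rankings and Exchangeable Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix of pairwise comparisons among $n$ items is often an average over $T$ rounds, and comparisons from the same round are dependent. We determine its spectral edge when each round is an arbitrary dissociated exchangeable skew-symmetric array with finite moments, and $T$ grows at least linearly and at most polynomially in $n$. The main example is the majority margin matrix of $T$ random rankings. After double centering, the largest eigenvalue has Tracy--Widom $F_2$ fluctuations around an explicit edge, which in general is not the semicircle edge. Additive factors undergo a BBP transition at a shifted threshold. We find the outlier locations, the canonical angles and, for random loadings, the critical laws. For rankings we obtain a distribution-free test in closed form. Calibration by the semicircle law is asymptotically correct if and only if $T\gg n^{5/3}$. When $T\ll n^{5/3}$, it reports a diverging number of factors in pure noise.
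\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
\citet{BEF} develop spectral inference for a low-rank skew-symmetric signal observed in noise. Their noise has independent entries above the diagonal, and is Gaussian in their fluctuation results. They leave dependent noise and critical signals open. Their first application is the outperformance matrix of $n$ stocks over $T$ days,
\begin{equation}\label{eq:rank}
X_{k\ell}=\frac1T\sum_{t=1}^T\sign(r_{tk}-r_{t\ell}),
\end{equation}
where $r_{tk}$ is a daily return. The same matrix records the majority margins in an election with $n$ candidates and $T$ voters.

The entries of \eqref{eq:rank} are dependent even for i.i.d.\ returns, because each round is transitive. It is tempting to regard this as harmless. Every entry is asymptotically Gaussian. Once row and column means are removed, the matrix has exactly the covariance it would have under independence. We show that the dependence nevertheless changes the bulk, the edge and the separation threshold, and we give the limit theory that applies instead. The theory covers general exchangeable comparison rules, including ties, several criteria, random match outcomes and independent noise.

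\subsection{Signal strength}
Let $P=I-\one\one^\top/n$. For independent uniform rankings, our main theorem states that
\begin{equation}\label{eq:ranklimit}
T^{2/3}\Bigl(\frac{\phi\sin^3\phi}{\sin\phi-\phi\cos\phi}\Bigr)^{1/3}
\Bigl(\|PXP\|-\frac{\phi}{\sin^2\phi}+\cot\phi\Bigr)\Longrightarrow\TW_2,
\end{equation}
where $\phi\in(0,\pi)$ solves $(\phi/\sin\phi)^2=1+n/T$.

For a general rule, all limits are expressed through one function $\psi$, built from the spectrum of the comparison kernel. It takes the place of the map $\theta\mapsto\theta+\sigma^2/\theta$ of the independent model. Its critical point $\theta_c$ is the separation threshold, and $\psi(\theta_c)$ is the edge. A factor of strength $\theta>\theta_c$ creates an outlier at $\psi(\theta)$. The remaining top eigenvalues converge to the Airy point process, or to its BBP deformation when some strengths are within $O(n^{-1/3})$ of $\theta_c$.

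For rankings, the edge exceeds the semicircle edge by a relative amount of order $n/T$. This shift has to be compared with the fluctuation scale $n^{-2/3}$. It therefore remains significant long after the histogram of eigenvalues has become semicircular.

\subsection{Signal directions}
For a simple supercritical factor, both squared canonical correlations between the true and the estimated plane are asymptotic to $\psi'(\theta)$. If the matrix is not centered, noise alone creates one more plane. It is spanned asymptotically by the constant vector and the vector of row sums, and its eigenvalue exceeds the edge by a factor of order $\sqrt n$.

\subsection{Relation to existing theory}
The matrix $PXP$ is the cyclic residual in the Hodge decomposition of \citet{JLYY}. \citet{Kuriki} proposed its norm as a test statistic and found the null law for independent Gaussian errors. The tournament matrices of \citet{SS} and \citet{KSY} also have independent entries.

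For dependent skew-symmetric matrices, the closest results known to us are global or Gaussian. \citet{Zhao} proves deterministic equivalents for skew-symmetric forms in independent isotropic vectors, with a freely infinitely divisible law of the type found here. We therefore do not regard the bulk law as new. A trigonometric law of the same family appears in \citet{EL}. \citet{DO} show that the singular values of one L\'evy area matrix are determinantal and study their local limits. Our contribution is the edge behavior of the non-Gaussian averages.

\citet{Bao} proved an $F_1$ limit for Kendall's rank correlation matrix. There the degenerate part of the sign kernel only shifts the spectrum, whereas here it produces the whole bulk. Local laws for sample covariance matrices with dependent coordinates are due to \citet{FMPW} and \citet{MM}, and \citet{CL} obtain the $F_1$ limit in that setting. These theorems concern positive semidefinite Gram matrices and do not cover our indefinite forms.

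We use Green function comparison \citep{EYY}, replacing one column at a time as in \citet{PY}. Eigenvalues are counted through the argument of a determinant. One item then contributes the argument of a nearly real number, which is an even function of a sum over rounds. Even smooth functions enjoy the rate $1/T$ in the central limit theorem \citep[cf.][]{Gotze}, so a crude local law suffices. The main obstacle is that a single round is a perturbation of order one when $T\asymp n$. A sharp weighted norm bound (Lemma~\ref{lem:norm}) shows that this perturbation is always subcritical. The resulting Gaussian model is a P\'olya ensemble \citep{Kieburg}, which we analyze by steepest descent in the manner of \citet{BBP}.

\subsection{Outline of the paper}
The model is defined in Section~\ref{sec:setting}. Sections~\ref{sec:eig} and~\ref{sec:vec} state the results on eigenvalues and eigenvectors. Section~\ref{sec:emp} specializes them to rankings, and Section~\ref{sec:concl} lists what remains open. The proofs occupy the appendices.

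\smallskip
\noindent\textit{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for the eigenvalues of a Hermitian $M$. We set $\ee=\one/\sqrt n$, $|M|=(M^*M)^{1/2}$ and $\Im M=(M-M^*)/2\ii$. The upper half-plane is $\C^+$. Constants $c,C>0$ do not depend on $n$.

\section{Setting}\label{sec:setting}

Let $x_{tk}$ and $\omega_{tk\ell}=\omega_{t\ell k}$ be independent and uniform on $[0,1]$, for rounds $t\le T$ and items $k\ne\ell$ in $[n]$. A \emph{comparison rule} is a real function with $f(x,y,\omega)=-f(y,x,\omega)$. The noise matrix has zero diagonal and entries
\begin{equation}\label{eq:model}
X_{k\ell}=\frac1T\sum_{t=1}^Tf(x_{tk},x_{t\ell},\omega_{tk\ell}).
\end{equation}
By the Aldous--Hoover theorem \citep[Chapter~7]{Kallenberg}, every infinite, dissociated, jointly exchangeable skew-symmetric array has the law of one such round. The rule $f=\sign(x-y)$ gives uniform rankings. The rule $f=\sign(x-y)F^{-1}(\omega)$, with $F$ a centered normal distribution function, gives the Gaussian noise of \citet{BEF}.

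Write the Hoeffding decomposition as
\[
f(x,y,\omega)=g(x)-g(y)+h(x,y)+f_0(x,y,\omega),
\]
where $\int g=0$, $\int h(x,y)\,dy=0$ and $\int f_0\,d\omega=0$. The integral operator with kernel $h$ has eigenvalues $\pm\ii a_j$, where $a_1\ge a_2\ge\dots\ge0$. Set
\[
s^2=\|f_0\|_{L^2}^2,\qquad\sigma^2=s^2+2\sum_ja_j^2,\qquad\gamma=\sqrt{n/T}.
\]
Throughout, $c_0>0$ is a fixed constant.

\begin{Ass}\label{ass:noise}
We have $c_0n\le T\le n^{1/c_0}$. The rule $f$ may depend on $n$, but $\sigma\ge c_0$ and $\sup_n\|f\|_{L^p}<\infty$ for every $p<\infty$.
\end{Ass}

Define
\begin{equation}\label{eq:psi}
\nu=s^2\delta_0+\sum_ja_j^2(\delta_{\gamma a_j}+\delta_{-\gamma a_j}),\qquad
\psi(\zeta)=\zeta+\int\frac{\nu(db)}{\zeta-b}.
\end{equation}
Since $\nu$ has an atom at $\gamma a_1$, the derivative $\psi'$ increases from $-\infty$ to $1$ on $(\gamma a_1,\infty)$. Let $\theta_c$ be its zero, and put
\[
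E_+=\psi(\theta_c),\qquad\kappa=\bigl(\theta_c^4\psi''(\theta_c)/2\bigr)^{1/3}.
\]
These quantities depend on $n$. If $h=0$, then $\theta_c=\kappa=\sigma$ and $E_+=2\sigma$. Otherwise $\theta_c>\sigma$ and $E_+>2\sigma$.

We add a signal and remove row and column means:
\[
S=\sum_{j=1}^r\theta_j(u_jv_j^\top-v_ju_j^\top),\qquad H=\ii P(\gamma^{-1}X+S)P,\qquad\lambda_j=\lambda_j(H).
\]

\begin{Ass}\label{ass:signal}
The number $r\ge0$ is fixed, and the strengths $1/c_0\ge\theta_1\ge\dots\ge\theta_r\ge c_0$ are deterministic. For fixed $m,q\ge0$, the first $m$ strengths are at least $\theta_c+c_0$, the next $q$ satisfy
\[
\kappa n^{1/3}(\theta_{m+j}^{-1}-\theta_c^{-1})\longrightarrow d_j\in\R,\qquad1\le j\le q,
\]
and the rest are at most $\theta_c-c_0$. One of the following holds.
\begin{itemize}
\item[(D)] The vectors $u_1,v_1,\dots,u_r,v_r$ are deterministic, orthonormal and orthogonal to $\one$, and $q=0$.
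\item[(R)] The rows of $\sqrt n\,(u_1,v_1,\dots,u_r,v_r)$ are independent of $X$ and are i.i.d.\ from a fixed law with mean zero, identity covariance and finite moments of all orders.
\end{itemize}
\end{Ass}

The directions in (D) may be sparse or dense.

\section{Eigenvalue asymptotics}\label{sec:eig}

\subsection{First-order asymptotics}
By the free L\'evy--Khintchine formula \citep{Maassen}, there is a symmetric probability measure $\mu$ whose Cauchy transform $\g_\mu(z)=\int(z-x)^{-1}\mu(dx)$ satisfies $\psi(1/\g_\mu(z))=z$ on $\C^+$.

\begin{Th}\label{thm:first}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold. The L\'evy distance between the empirical spectral distribution of $H$ and $\mu$ tends to zero in probability. Moreover,
\[
\lambda_j=\psi(\theta_j)+o_\P(1)\quad(j\le m),\qquad\lambda_{m+j}=E_++o_\P(1)\quad(j\ge1\text{ fixed}).
\]
\end{Th}

\subsection{Second-order asymptotics}
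For $\mathbf d=(d_1,\dots,d_q)$, the kernel of \citet{BBP} is
\begin{equation}\label{eq:BBP}
K_{\mathbf d}(x,y)=\frac1{(2\pi\ii)^2}\iint\frac{e^{u^3/3-yu}}{e^{w^3/3-xw}}\prod_{j=1}^q\frac{d_j-w}{d_j-u}\,\frac{du\,dw}{u-w}.
\end{equation}
Here $u$ runs from $\infty e^{-\ii\pi/3}$ to $\infty e^{\ii\pi/3}$ to the left of every $d_j$, and $w$ runs from $\infty e^{-2\ii\pi/3}$ to $\infty e^{2\ii\pi/3}$ to the left of the $u$-contour. Let $\mathcal A_1^{\mathbf d}>\mathcal A_2^{\mathbf d}>\cdots$ be the points of the determinantal process with this kernel. For $q=0$ it is the Airy point process, whose largest point is $\TW_2$. The following is our main result.

\begin{Th}\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold. For every fixed $l$,
\[
\Bigl(\frac{n^{2/3}}\kappa(\lambda_{m+j}-E_+)\Bigr)_{j=1}^l\Longrightarrow(\mathcal A_j^{\mathbf d})_{j=1}^l.
\]
In particular, $n^{2/3}(\lambda_{m+1}-E_+)/\kappa\Rightarrow\TW_2$ when no strength is critical.
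\end{Th}

The theorem needs no smoothness of $f$, no rate of decay of the $a_j$, and no hypothesis that the edge is regular.

\subsection{Calibration by the semicircle law}
The test of \citet{BEF} compares $n^{2/3}(\lambda_j-2\sigma)/\sigma$ with a quantile of $\TW_2$. In practice $\sigma^2$ is replaced by the mean $\widehat\sigma^2$ of the squared eigenvalues that remain after some extreme pairs are trimmed. We can say exactly when this test is valid for \eqref{eq:model}.

\begin{coro}\label{cor:test}
Let Assumption~\ref{ass:noise} hold for a fixed rule with $h\ne0$, and let $r=0$. Put $c_f=2\sigma^{-4}\sum_ja_j^4>0$.
\begin{itemize}
\item[(i)] If $n^{5/3}/T\to L\in[0,\infty)$, then $n^{2/3}(\lambda_1-2\sigma)/\sigma\Rightarrow\TW_2+c_fL$.
\item[(ii)] If $n^{5/3}/T\to\infty$, then $n^{2/3}(\lambda_j-2\sigma)/\sigma\to\infty$ in probability for every fixed $j$. The same holds for the eigenvalues of the uncentered matrix $\ii\gamma^{-1}X$.
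\end{itemize}
Both statements hold with $\widehat\sigma$ in place of $\sigma$ if a fixed positive number of pairs is trimmed.
\end{coro}

Thus the test has its nominal level if and only if $T/n^{5/3}\to\infty$. In case (ii), the number of factors found by sequential testing tends to infinity although there are none.

\section{Eigenvector asymptotics}\label{sec:vec}

Let $\widehat{\mathcal V}_j$ be the real plane spanned by the real and imaginary parts of an eigenvector of $H$ for $\lambda_j$.

\begin{Th}\label{thm:angles}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold. Suppose that $j\le m$ and that $\theta_j$ differs from every other strength by at least $c_0$. Then both squared canonical correlations between $\widehat{\mathcal V}_j$ and $\operatorname{Span}(u_j,v_j)$ equal $\psi'(\theta_j)+o_\P(1)$.
\end{Th}

The expressions $\psi(\theta)$ and $\psi'(\theta)$ agree with those of \citet{BGN} for rotationally invariant models. The next result shows why we center the matrix.

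\begin{propo}\label{prop:raw}
Let Assumption~\ref{ass:noise} hold and let $\|g\|_{L^2}\ge c_0$. Then
\[
\lambda_1(\ii X)=(1+o_\P(1))\frac{n\|g\|_{L^2}}{\sqrt T},\qquad
\lambda_j(\ii X)=\gamma\bigl(E_++O_\P(n^{-2/3})\bigr)\quad(j\ge2\text{ fixed}).
\]
The canonical angles between the leading plane of $X$ and $\operatorname{Span}(\one,X\one)$ tend to zero in probability.
\end{propo}

\section{Empirical illustration}\label{sec:emp}

\begin{coro}\label{cor:rank}
Let $X$ be given by \eqref{eq:rank}, where the $T$ rankings are independent and uniform and $c_0n\le T\le n^{1/c_0}$. Then \eqref{eq:ranklimit} holds. In this model $\sigma^2=\|g\|_{L^2}^2=1/3$, $c_f=1/5$, and
\[
\psi(\theta)=(1+\gamma^{-2})\theta-\gamma^{-1}\cot(\gamma/\theta).
\]
\end{coro}

The test based on \eqref{eq:ranklimit} has no nuisance parameter. Its null hypothesis holds, for example, if $r_{tk}$ is an increasing function, random and common to all stocks on day $t$, of i.i.d.\ continuous shocks. This allows a common market return, common stochastic volatility and arbitrary tails.

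The S\&P~500 data of \citet{BEF} have $n=447$ and $T=3177$, so $\phi\approx0.624$. Table~\ref{tab} compares their reported values with our asymptotic formulas for pure noise.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
&Reported for S\&P~500&Uniform rankings\\
\midrule
Leading eigenvalue of $\ii X$&$6.489$&$4.58$\\
Noise scale&about $0.2$&$0.217$\\
Bulk edge&about $0.4$ (fitted)&$0.439$\\
\bottomrule
\end{tabular}
\medskip
\caption{Reported values and the noise benchmark, on the scale of $X$.}\label{tab}
\end{table}

Even with the exact variance, the semicircle edge would be $0.433$. This is about $1.5$ Tracy--Widom units too low. Three of the ten eigenvalues that their sequential test finds significant, namely $0.424$, $0.415$ and $0.402$, lie inside the noise bulk. Also, by Proposition~\ref{prop:raw}, noise alone produces a dominant plane spanned by the constant vector and the average ranks. The shape of that plane is therefore not in itself evidence of a factor.

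The data are not pure noise, since interlacing gives $\|PXP\|\ge\lambda_2(\ii X)=0.954$. This rejects the null of independent uniform rankings. It does not tell a nonzero mean apart from heterogeneity or dependence across stocks.

\section{Conclusion}\label{sec:concl}

The $F_2$ law and the BBP transition survive exchangeable dependence within rounds, but their location is set by the spectrum of the comparison kernel. Several cases are not covered. When $T=o(n)$, the contraction in Lemma~\ref{lem:column} degenerates. Critical strengths are treated only for random loadings, and we have not derived the fluctuations of supercritical outliers. Finally, our signals are additive. Alternatives in which items have different latent distributions also change the noise and need a separate analysis.

\appendix

\section{Preliminaries and general estimates}

Assumption~\ref{ass:noise} is in force throughout. Appendix~\ref{app:fluct} proves Theorem~\ref{thm:main}, and the other results are deduced from it in Appendices~\ref{app:first} and~\ref{app:rank}.

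\subsection{Notation and algebraic preliminaries}
We write $U\prec V$ or $U=O_\prec(V)$ if $\E|U/V|^p\le C_{p,\delta}n^\delta$ for all $p,\delta>0$, uniformly in all indices. This relation is stable under products and under maxima of polynomially many terms. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. If $U/V$ has polynomially bounded moments, then $U\prec V$ means that $|U|\le n^\delta V$ w.o.p.\ for every $\delta>0$. The ratios below have such moments, because all spectral parameters have imaginary part at least $1/n$.

\emph{The function $\psi$.} The equation $\int(\theta_c-b)^{-2}\nu(db)=1$ gives $a_1\le\theta_c-\gamma a_1\le\sigma$, and Jensen's inequality gives $\theta_c\ge\sigma$. Using also the symmetry of $\nu$, we obtain
\begin{equation}\label{eq:regular}
c\le\theta_c\le C,\qquad\frac{\gamma a_1}{\theta_c}\le\frac\gamma{1+\gamma}\le1-c,\qquad c\le\psi''(\theta_c)\le C,\qquad E_+\ge\theta_c+\frac{\sigma^2}{\theta_c}.
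\end{equation}
When proving convergence we may pass to subsequences, so we assume that $\nu$, $\gamma a_1$, $\theta_c$ and the strengths converge.

We have $\Im\psi(\zeta)=\Im\zeta\,(1-\int|\zeta-b|^{-2}\nu(db))$. If $\zeta,\zeta_0,\psi(\zeta),\psi(\zeta_0)\in\C^+$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:stable}
\frac{|\psi(\zeta)-\psi(\zeta_0)|}{|\zeta-\zeta_0|}=\Bigl|1-\int\frac{\nu(db)}{(\zeta-b)(\zeta_0-b)}\Bigr|\ge\frac{\Im\psi(\zeta_0)}{2\Im\zeta_0}.
\end{equation}
So $1/\g_\mu(z)$ is the only solution of $\psi(\zeta)=z$ in $\C^+$. Since $\psi'>0$ on $(\theta_c,\infty)$, the function $\g_\mu$ continues analytically to $(E_+,\infty)$ and is real there. Hence
\begin{equation}\label{eq:mu}
\operatorname{supp}\mu\subset[-E_+,E_+],\qquad\g_\mu(\psi(\theta))=\frac1\theta\quad(\theta>\theta_c),\qquad\int\frac{\mu(dx)}{E_+-x}=\frac1{\theta_c}.
\end{equation}

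\emph{Reduction to finite rank.} Average $f$ in $(x,y)$ over the squares of a dyadic grid. This preserves skew-symmetry and the moment bounds. As the mesh shrinks with $n$ fixed, the averaged rule converges to $f$ in $L^2$. The matrix $X$ and the parameters $\nu,\theta_c,E_+,\kappa$ then converge as well. Choosing the mesh fine enough for each $n$, we may assume that
\[
h(x,y)=\xi(x)^\top A\,\xi(y).
\]
Here $\xi(x_{tk})$ is a centered real vector with identity covariance, and $A$ is a finite skew-symmetric matrix with $\|A\|=a_1$. No estimate below depends on the dimension of $A$. Put $s(x)=\|f_0(x,\cdot,\cdot)\|_{L^2}$.

\emph{Hybrid matrices.} Declare each item to be \emph{original} or \emph{Gaussian}. Let $\xi_{tk}=\xi(x_{tk})$ for an original item, and let $\xi_{tk}$ be an independent standard Gaussian vector otherwise. Take further independent standard Gaussians $N_{tk\ell}=-N_{t\ell k}$, and set
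\[
\varepsilon_{tk\ell}=-\varepsilon_{t\ell k}=\begin{cases}f_0(x_{tk},x_{t\ell},\omega_{tk\ell})&\text{if both items are original},\\ s(x_{tk})N_{tk\ell}&\text{if only $k$ is original},\\ sN_{tk\ell}&\text{if neither is original}.\end{cases}
\]
Define matrices with zero diagonal by
\[
(Z_t)_{k\ell}=\xi_{tk}^\top A\xi_{t\ell}+\varepsilon_{tk\ell},\qquad W_t=\frac{\ii Z_t}{\sqrt{nT}},\qquad W=\sum_tW_t.
\]
The variables $(Z_t)_{k\ell}$, $\|A\xi_{tk}\|$ and $s(x_{tk})$ have bounded moments of all orders. If all items are original, then $H=P(W+\ii S)P$. In case (R), Gaussian items also receive standard Gaussian rows in $\sqrt n\,(u_1,v_1,\dots,u_r,v_r)$.

Let $\mathcal F_k$ be generated by the variables that do not carry the item index $k$, and let $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The off-diagonal part of column $k$ of $W$ is $\ii y$, where
\[
y=T^{-1/2}\sum_ty_t,\qquad y_t=n^{-1/2}\bigl((Z_t)_{\ell k}\bigr)_{\ell\ne k}.
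\]
Each $y_t$ has an original and a Gaussian \emph{version}, according to the type of $k$. Given $\mathcal F_k$, the rounds are independent, the Gaussian version is a Gaussian vector, and both versions satisfy
\begin{equation}\label{eq:match}
\E_ky_t=0,\qquad n\,\E_k(y_ty_t^\top)_{\ell\ell'}=\langle A\xi_{t\ell},A\xi_{t\ell'}\rangle+\delta_{\ell\ell'}s_{t\ell}^2.
\end{equation}
Here $s_{t\ell}=s(x_{t\ell})$ if $\ell$ is original and $s_{t\ell}=s$ otherwise. Unconditionally, $\E y_ty_t^\top=\sigma^2I/n$.

\subsection{Probabilistic tools}

\begin{lem}\label{lem:chaos}
Fix a round, a set $J\subset[n]$ and $j\ge1$. For $I\subset[n]\setminus J$ with $|I|=j$, let $F_I$ be a Hilbert-space-valued function of the variables of that round whose item indices all lie in $I\cup J$. If $\E_kF_I=0$ for every $k\in I$, then for $p\ge2$
\[
\Bigl\|\sum_IF_I\Bigr\|_{L^p}^2\le C_{p,j}\sum_I\|F_I\|_{L^p}^2.
\]
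\end{lem}

\begin{proof}
The sums $D_k=\sum_{\max I=k}F_I$ are martingale differences. The inequalities of Burkholder and Minkowski give $\|\sum D_k\|_{L^p}^2\le C_p\sum\|D_k\|_{L^p}^2$. Bound each $D_k$ by induction on $j$, with $J\cup\{k\}$ in place of $J$.
\end{proof}

In particular $a^*y_t\prec n^{-1/2}$ and $a^*Z_tb\prec1$ for deterministic unit vectors $a,b$. Singular value decomposition then gives, for matrices $B,B'$ independent of round $t$,
\begin{equation}\label{eq:round}
\|By_t\|\prec n^{-1/2}\|B\|_\F,\qquad\|BZ_tB'\|_\F\prec\|B\|_\F\|B'\|_\F.
\end{equation}

\begin{lem}\label{lem:conc}
\textup{(i)} If $Q_t\succeq0$ are independent matrices of size at most $n$, with $\Tr Q_t\prec1$ and $\|\E Q_t\|\le C/n$, then $\|T^{-1}\sum_tQ_t\|\prec1/n$.

\textup{(ii)} Let $\mathbf a_t,\mathbf b_t\in\C^{n-1}$ depend only on round $t$. Suppose that $\E_k\mathbf a_t=\E_k\mathbf b_t=0$, and that $\mathbf a_t\mathbf a_t^*$ and $\mathbf b_t\mathbf b_t^*$ satisfy the hypotheses of \textup{(i)}. Put $\mathbf a=T^{-1/2}\sum\mathbf a_t$ and $\mathbf b=T^{-1/2}\sum\mathbf b_t$. Then, for $\mathcal F_k$-measurable $v$ and $B$,
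\[
v^*\mathbf a\prec n^{-1/2}\|v\|,\qquad\mathbf a^*B\mathbf b-\E_k\mathbf a^*B\mathbf b\prec n^{-1}\|B\|_\F.
\]
\end{lem}

\begin{proof}
(i) W.o.p.\ every $\|Q_t\|$ is at most $n^\delta$, so we may truncate at that level. With $M=CT/n\ge c$, the matrix Chernoff bound \citep{Tropp} gives $\P(\|\sum Q_t\|\ge xM)\le n(e/x)^{xM/n^\delta}$ for $x\ge e$. Take $x=n^{2\delta}$.

(ii) Condition on $\mathcal F_k$. In the sum over distinct rounds, replace $(\mathbf b_t)$ by a conditionally independent copy $(\mathbf b_t')$. This costs a constant factor in every moment \citep[Theorem~3.1.1]{dlPG}. Symmetrization and Khintchine's inequality, applied in each index, bound the moments of the resulting sum by those of
\[
\Bigl(T^{-2}\sum_{t,t'}|\mathbf a_t^*B\mathbf b'_{t'}|^2\Bigr)^{1/2}\le\Bigl\|T^{-1}\sum_t\mathbf a_t\mathbf a_t^*\Bigr\|^{1/2}\Bigl\|T^{-1}\sum_t\mathbf b_t'\mathbf b_t'^*\Bigr\|^{1/2}\|B\|_\F.
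\]
The centered diagonal sum is bounded in the same way, with $\mathbf b'=\mathbf b$ and a single symmetrization. The linear form has square function at most $\|T^{-1}\sum\mathbf a_t\mathbf a_t^*\|^{1/2}\|v\|$. Now apply (i).
\end{proof}

The exact leading constant in the next lemma is essential.

\begin{lem}\label{lem:norm}
If $\Pi\succeq0$ is deterministic and $\Tr\Pi\le C$, then
\[
\|\Pi^{1/2}Z_t\Pi^{1/2}\|^2\le a_1^2(\Tr\Pi)^2+O_\prec(\|\Pi\|^{1/2}).
\]
\end{lem}

\begin{proof}
Drop the index $t$. Let $F$ have columns $F_k=A\xi_k$, and put $K=F^\top F$. For deterministic unit vectors $a,b$,
\[
a^*Z^\top\Pi Zb=\sum_{i\ne k,\ j\ne\ell}\bar a_kZ_{ik}\Pi_{ij}Z_{j\ell}b_\ell.
\]
We sort the terms by the coincidences among the indices and estimate $L^p$ norms.
\begin{itemize}
\item Four distinct indices contribute $O(\|\Pi\|_\F)$ by Lemma~\ref{lem:chaos}.
\item If only $k=\ell$, the lemma with $J=\{k\}$ gives $O(\sum_k|a_kb_k|\|\Pi\|_\F)=O(\|\Pi\|_\F)$.
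\item If only $i=\ell$, the lemma with $J=\{i\}$ gives $O(\sum_i|b_i|\|\Pi_{i\cdot}\|)=O(\|\Pi\|_\F)$. The case $j=k$ is symmetric.
\item If $i=\ell$ and $j=k$, the contribution is $O(\sum|a_kb_i\Pi_{ik}|)=O(\|\Pi\|_\F)$.
\item If $i=j$ and $k=\ell$, the terms come from a diagonal matrix with entries $O_\prec(1)$.
\item If only $i=j$, note that $Z_{ik}Z_{i\ell}-K_{k\ell}$ is annihilated by $\E_i$, $\E_k$ and $\E_\ell$, by \eqref{eq:match}. Up to $O(\|\Pi\|_\F)$, the contribution is $\sum_{k\ne\ell}\bar a_kb_\ell K_{k\ell}(\Tr\Pi-\Pi_{kk}-\Pi_{\ell\ell})$. By the lemma again, the terms with $\Pi_{kk}$ and $\Pi_{\ell\ell}$ give $O(\|\Pi\|)$.
\end{itemize}
Thus $Z^\top\Pi Z=(\Tr\Pi)K+\Delta+\mathcal R$, where $\Delta$ is diagonal, $\|\Delta\|\prec1$, and $a^*\mathcal Rb\prec\|\Pi\|_\F$. Taking eigenvectors of $\Pi$ for $a$ and $b$ gives $\|\Pi^{1/2}\mathcal R\Pi^{1/2}\|_\F\prec\|\Pi\|_\F$. Also $\|\Pi^{1/2}\Delta\Pi^{1/2}\|\prec\|\Pi\|$.

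Finally, $\|\Pi^{1/2}K\Pi^{1/2}\|=\|F\Pi F^\top\|$. Lemma~\ref{lem:chaos} in the Frobenius norm gives
\[
F\Pi F^\top=\sum_{k,\ell}\Pi_{k\ell}F_kF_\ell^\top=(\Tr\Pi)AA^\top+O_\prec(\|\Pi\|_\F).
\]
Since $\|\Pi\|_\F^2\le C\|\Pi\|$, the claim follows.
\end{proof}

\subsection{General resolvent estimates}
For a hybrid $W$ and $z=E+\ii\eta\in\C^+$, set
\[
G=(z-W)^{-1},\qquad\g=n^{-1}\Tr G,\qquad\zeta=1/\g,\qquad\Gamma=1+n^{-1}\Tr|G|.
\]
Let $G^{(k)}$ be the resolvent with item $k$ deleted. The results of this subsection also hold if boundedly many items and one round are deleted while the normalizations are kept. Such deletions only add errors $O(1/n)$ in Lemma~\ref{lem:sce}. We use the identity $n^{-1}\|G\|_\F^2=|\Im\g|/\eta$ and the spectral inequality
\begin{equation}\label{eq:integral}
|G(E+\ii\eta)|\preceq|G(E+\ii\eta_1)|+\int_\eta^{\eta_1}|G(E+\ii\eta')|^2\,d\eta',\qquad\eta\le\eta_1.
\end{equation}

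\begin{lem}\label{lem:sce}
Fix $c,C,\delta>0$. W.o.p., for all $k$ and all $z$ with $|z|\le C$, $\eta\ge n^{-0.7}$ and $\operatorname{dist}(\zeta,[-\gamma a_1,\gamma a_1])\ge c$,
\[
|\psi(\zeta)-z|+|G_{kk}^{-1}-\zeta|\le n^\delta|\zeta|\,\Gamma^{3/2}(n\eta)^{-1/2}.
\]
\end{lem}

\begin{proof}
We adapt the method of \citet{SB}. Put $D=\ii A$. For a deterministic $B$ that commutes with $D$ and has $\|B\|\le C$, define
\[
K^B_{k\ell}=T^{-1}\sum_t\xi_{tk}^\top DBD\,\xi_{t\ell},\qquad\tau(B)=n^{-1}\Tr(K^BG).
\]
Lemma~\ref{lem:conc}(i) gives $\|K^B\|\le\|B\|\|K^I\|\prec1$. If $G^{(k)}$ is padded with zeros, then $G-G^{(k)}=G_{\cdot k}G_{k\cdot}/G_{kk}$ has trace norm at most $1/\eta$. Deleting $k$ therefore changes $\g$ and $\tau(B)$ by $O_\prec(1/(n\eta))$. Also $n^{-1}\|G^{(k)}\|_\F\le2\mathcal E$, where $\mathcal E=(\Gamma/(n\eta))^{1/2}$.

The Schur complement formula gives
\[
G_{kk}^{-1}=z-y^\top G^{(k)}y,\qquad G_{kk}^{-1}(K^BG)_{kk}=K^B_{kk}+\sum_{\ell,\ell'\ne k}K^B_{k\ell}G^{(k)}_{\ell\ell'}W_{\ell'k}.
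\]
Lemma~\ref{lem:conc}(ii) applies to both forms. For the second, the row $(K^B_{k\ell})_{\ell\ne k}$ equals $\gamma\mathbf a^*$, with $\mathbf a_t^*=n^{-1/2}(\xi_{tk}^\top DBD\xi_{t\ell})_{\ell\ne k}$. The conditional means follow from \eqref{eq:match} and from $\E_k[K^B_{k\ell}W_{\ell'k}]=(nT)^{-1/2}K^{DB}_{\ell'\ell}$. Moreover $T^{-1}\sum_ts_{t\ell}^2-s^2$ and $K^B_{kk}-\Tr D^2B$ are $O_\prec(T^{-1/2})$. Hence
\begin{align}
G_{kk}^{-1}&=z-\tau(I)-s^2\g+O_\prec(\mathcal E),\label{eq:s1}\\
G_{kk}^{-1}(K^BG)_{kk}&=\Tr D^2B+\gamma\tau(DB)+O_\prec(\mathcal E).\label{eq:s2}
\end{align}
All terms are Lipschitz in $z$ and $B$, with constants polynomial in $n$ w.o.p. By a net argument, the estimates hold simultaneously for all $z$ and all $B=(\zeta'-\gamma D)^{-1}$ with $\operatorname{dist}(\zeta',[-\gamma a_1,\gamma a_1])\ge c$.

Take $\zeta'=\zeta$, so that $\gamma DB=\zeta B-I$. Multiply \eqref{eq:s1} and \eqref{eq:s2} by $G_{kk}$ and average over $k$. Since $n^{-1}\sum|G_{kk}|\le\Gamma$, we obtain, up to errors $O_\prec(\Gamma\mathcal E)$,
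\[
1=\g\,(z-\tau(I)-s^2\g),\qquad\tau(B)=\g\,\bigl(\Tr D^2B+\zeta\tau(B)-\tau(I)\bigr).
\]
As $\g\zeta=1$, the term $\tau(B)$ cancels. Multiply by $\zeta$ and use $\psi(\zeta)=\zeta+s^2/\zeta+\Tr D^2B$ to get the first bound. The second follows from the first of these equations and \eqref{eq:s1}.
\end{proof}

\begin{propo}\label{prop:local}
There is $\rho>0$ such that, with $\mathcal D=\{z:|E-E_+|\le\rho,\ n^{-0.7}\le\eta\le\rho\}$, the following hold w.o.p.
\begin{itemize}
\item[(i)] $\g(z)-\g_\mu(z)=o(1)$ uniformly on any fixed compact subset of $\C^+$.
\item[(ii)] $|\zeta-\theta_c|+|\g-\theta_c^{-1}|\le C|z-E_+|^{1/2}+n^{-0.07}$ on $\mathcal D$.
\item[(iii)] For any fixed $\delta>0$, $n^{-1}\Tr|G(z)|\le\theta_c^{-1}+\delta$ for all $z\in\mathcal D$ with $|E-E_+|\le n^{-1/2}$.
\end{itemize}
\end{propo}

\begin{proof}
(i) Here $\Gamma\le C$ and $\Im\zeta\ge\eta\ge c$. Jensen's inequality gives $|\zeta|\le|\Im\g|^{-1}\le C(1+n^{-1}\Tr W^2)\prec1$. Combine Lemma~\ref{lem:sce} with \eqref{eq:stable} for $\zeta_0=1/\g_\mu(z)$, which satisfies $|\zeta_0-z|\le\sigma^2/\eta$.

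(ii) By \eqref{eq:regular}, there are constants $r_0,c_1>0$ such that the disc $|\zeta-\theta_c|\le r_0$ stays away from $[-\gamma a_1,\gamma a_1]$, and $|\psi(\zeta)-E_+|\ge c_1|\zeta-\theta_c|^2$ on it. Take $\rho=c_1r_0^2/16$. If $z\in\mathcal D$, $\zeta(z)$ lies in the disc and $\Gamma\le C\log n$, then Lemma~\ref{lem:sce} gives
\begin{equation}\label{eq:boot}
c_1|\zeta-\theta_c|^2\le|z-E_+|+n^{-0.145}<c_1r_0^2/4.
\end{equation}
For a small constant $r_1$, the point $z_0=\psi(\theta_c+r_1e^{\ii\pi/4})$ lies in $\mathcal D$ and has $\Im z_0\ge c$. By (i), $\zeta(z_0)$ lies in the disc. On $\mathcal D\cap\{\eta\ge\Im z_0\}$ we have $\Gamma\le C$, so continuity and \eqref{eq:boot} keep $\zeta$ in the disc. Now descend along a vertical line. While $\zeta$ remains in the disc, $\g$ is bounded, and \eqref{eq:integral} gives $\Gamma\le C\log n$. So $\zeta$ never reaches the boundary, and \eqref{eq:boot} holds throughout $\mathcal D$.

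(iii) Fix a small $\eta_1>0$. By (i) and \eqref{eq:mu},
\[
n^{-1}\Tr|G(E+\ii\eta_1)|=\int\frac{\mu(dx)}{|E_++\ii\eta_1-x|}+o(1)\le\theta_c^{-1}+o(1).
\]
For larger $\eta$ the left side only decreases. For smaller $\eta$ it increases by at most $C\sqrt{\eta_1}+o(1)$, by \eqref{eq:integral} and (ii).
\end{proof}

From now on, an \emph{edge point} is a $z$ with $|E-E_+|\le Cn^{-2/3}$ and $\eta\asymp n^{-2/3-0.001}$. A \emph{mixed sum} is a vector $T^{-1/2}\sum_tc_ty_t$ with a deterministic choice of version in each round. Its coefficients $c_t\in[0,1]$ are deterministic, and all but at most two equal $1$.

\begin{lem}\label{lem:column}
Let $z$ be an edge point. If $v$ is a mixed sum, or either version of some $y_t$, then
\[
v^\top|G^{(k)}|v\prec1,\qquad\eta\|G^{(k)}v\|^2\prec n^{-0.07}.
\]
If $v$ is a mixed sum, then also $z-v^\top G^{(k)}v=\theta_c+O_\prec(n^{-0.07})$.
\end{lem}

\begin{proof}
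Let $v=y_t$. Delete item $k$ from all matrices, and consider any point $E+\ii\eta'$ with $\eta\le\eta'\le\rho$. Let $R$ be the resolvent with round $t$ also deleted. It is independent of that round. Put $Q=|R|^{1/2}$ and $\Pi=|R|/n$, so that $\|\Pi\|\le n^{-0.3}$. Lemma~\ref{lem:norm}, Proposition~\ref{prop:local}(iii) and \eqref{eq:regular} give, w.o.p.\ for small fixed $\delta$,
\[
\|QW_tQ\|=\gamma\|\Pi^{1/2}Z_t\Pi^{1/2}\|\le\gamma a_1/\theta_c+C\delta\le1-c.
\]
Write $R=Q\mathcal UQ$ with $\mathcal U$ unitary. The identity $G^{(k)}=R+RW_tG^{(k)}$ becomes
\[
Q^{-1}G^{(k)}v=\mathcal UQv+\mathcal U(QW_tQ)Q^{-1}G^{(k)}v.
\]
Hence $\|Q^{-1}G^{(k)}v\|\le C\|Qv\|$. The same identity, \eqref{eq:round} and $\|Q\|_\F^2\prec n$ now yield
\[
\|G^{(k)}v\|\le\|Rv\|+C\|RW_tQ\|_\F\|Qv\|\prec n^{-1/2}\|R\|_\F.
\]
By Proposition~\ref{prop:local}(ii), $\eta'\|G^{(k)}(E+\ii\eta')v\|^2\prec\sqrt{\eta'}+n^{-0.07}$. At $\eta'=\eta$ this is the second bound. Integrating it in \eqref{eq:integral}, with $\eta_1=\rho$, gives the first.

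For a mixed sum, Lemma~\ref{lem:conc}(ii) shows that $v$ has overlap $O_\prec(n^{-1/2})$ with each eigenvector of $G^{(k)}$. Both bounds then follow from Proposition~\ref{prop:local}.

If all $c_t=1$ and all versions agree, the last assertion concerns $G_{kk}^{-1}$ and follows from Lemma~\ref{lem:sce} and Proposition~\ref{prop:local}. Changing versions preserves $\E_kv^\top G^{(k)}v$ by \eqref{eq:match}, and the fluctuation around this mean is $O_\prec((n\eta)^{-1/2})$ by Lemma~\ref{lem:conc}. Changing two coefficients costs $O_\prec(T^{-1/2})$ by the first bound.
\end{proof}

We shall apply Lindeberg's method in the following form. Let $\Phi$ be a smooth $\mathcal F_k$-measurable function, and consider changing the version of $y_t$ in a mixed sum. Expand $\Phi$ around the sum with $c_t=0$, using the integral form of the remainder. By \eqref{eq:match}, the terms of order at most two have the same expectation for both versions. A remainder of order $j$ is $T^{-j/2}$ times an average of the directional derivative $\partial_{y_t}^j\Phi$ over mixed sums.

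\begin{lem}\label{lem:directions}
Let all items be original.
\begin{itemize}
\item[(i)] At an edge point, $\eta\,\E\|G\ee\|^2\le Cn^{-0.07}$.
\item[(ii)] Let $u,u'\in\C^n$ be deterministic unit vectors orthogonal to $\one$. For $z$ in a compact subset of $\C^+$, $u^*Gu'=\g_\mu(z)u^*u'+o_\P(1)$. At an edge point, $u^*Gu'=\theta_c^{-1}u^*u'+o_\P(1)$. In both cases $u^*G\ee$ and $\ee^\top Gu$ are $o_\P(1)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $(G\one)_k=G_{kk}-\ii\Phi(y)$, where
\[
\Phi(v)=\frac{L(v)}{z-v^\top G^{(k)}v},\qquad L(v)=v^\top G^{(k)}\one.
\]
The function $\Phi$ is odd, so its mean vanishes when every $y_t$ is Gaussian. By Lemma~\ref{lem:column}, $\partial_{y_t}^3\Phi(v)\prec|L(v)|+|L(y_t)|$ at mixed sums. By Lemma~\ref{lem:conc}, both $|L(v)|^2$ and $T^{-1}\sum_t|L(y_t)|^2$ are $O_\prec(\|G^{(k)}\one\|^2/n)$. Changing the $T$ versions one at a time gives, for every $\delta>0$,
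\[
|\E\Phi(y)|\le C_\delta n^\delta T^{-1/2}\bigl(\E\|G^{(k)}\one\|^2/n\bigr)^{1/2}.
\]
Let $\alpha_j=\eta\,\E\|G\one\|^2/n=|\Im\E\one^\top G\one|/n$ for the model with $j$ items deleted. Averaging over $k$ and using Proposition~\ref{prop:local}(ii), we get $\alpha_j\le Cn^{-0.07}+Cn^{-0.16}\alpha_{j+1}^{1/2}$. Starting from $\alpha_2\le1/\eta\le n^{0.67}$ gives $\alpha_1\le Cn^{0.175}$ and then $\alpha_0\le Cn^{-0.07}$.

(ii) If the law of a matrix $B$ is invariant under conjugation by permutations, then $\E B$ is a combination of $P$ and $\ee\ee^\top$. Hence
\begin{equation}\label{eq:exch}
\E u^*Bu'=u^*u'\,\E\Tr(PB)/(n-1).
\end{equation}
Taking $B=G\ee\ee^\top G^*$ gives $\E|u^*G\ee|^2\le\E\|G\ee\|^2/(n-1)\to0$. The term $\ee^\top Gu$ is treated in the same way.

For $z$ in a compact set, \eqref{eq:exch} with $B=G$ identifies the mean of $u^*Gu'$. If $R$ omits round $t$, then $G-R=RW_tR+RW_tGW_tR$. By \eqref{eq:round}, $u^*(G-R)u'\prec(nT)^{-1/2}+T^{-1}$. The Efron--Stein inequality shows that the variance tends to zero.

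At an edge point, use \eqref{eq:exch} with $B=|G|^2$ and Proposition~\ref{prop:local}(ii) to get
\[
\E|u^*(G(z)-G(E+\ii\eta_1))u'|\le2\int_\eta^{\eta_1}\E|\Im\g(E+\ii\eta')|\,\frac{d\eta'}{\eta'}\le C\sqrt{\eta_1}+o(1).
\]
Since $\g_\mu(E+\ii\eta_1)=\theta_c^{-1}+O(\sqrt{\eta_1})$, letting $\eta_1\to0$ finishes the proof.
\end{proof}

\section{Eigenvalue fluctuations}\label{app:fluct}

\subsection{The Gaussian model}
In the \emph{Gaussian model}, all items are Gaussian, only the $q$ critical factors are kept, and no centering is applied. Write $E(x)=E_++\kappa n^{-2/3}x$.

\begin{propo}\label{prop:gauss}
In the Gaussian model, the numbers of eigenvalues of $W+\ii S$ above $E(x_1),\dots,E(x_l)$ converge jointly to the numbers of points $\mathcal A_j^{\mathbf d}$ above $x_1,\dots,x_l$. The limit law is continuous in $(x_1,\dots,x_l,\mathbf d)$.
\end{propo}

\begin{proof}
\emph{Step 1: the kernel.} We may assume $s>0$, because adding $n^{-20}$ to $s^2$ has a negligible effect on the eigenvalues and the parameters. The real matrix $M=-\ii W+S$ then has an orthogonally invariant Schwartz density. Its entries $M_{12},M_{34},\dots$ are i.i.d.\ with an even density $\varrho$. Reducing $A$ to $2\times2$ blocks shows that $\Lambda(w)=\E e^{wM_{12}}$ is given by
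\[
\Lambda(nw)=e^{ns^2w^2/2}\prod_j(1-\gamma^2a_j^2w^2)^{-T}\prod_{j=1}^q(1-\theta_{m+j}^2w^2)^{-1}.
\]
Let $\mathcal K=\{0\le k\le n-2:k\equiv n\bmod2\}$ and $\Delta(x)=\det[x_i^k]_{i\le\lfloor n/2\rfloor,\,k\in\mathcal K}$. We use the derivative principle, a consequence of Harish-Chandra's integral formula \citep[Section~3]{KZ}. It states that, for an invariant Schwartz density, the positive eigenvalues of $\ii M$ have density proportional to $\Delta(x)\Delta(-\partial)\varrho_n(x)$, where $\varrho_n$ is the joint density of $M_{12},M_{34},\dots$. In our case this is the biorthogonal ensemble $\det[x_i^k]\det[Q_k(x_i)]$, with
\[
Q_k(y)=(-1)^k\varrho^{(k)}(y)=\frac1{2\pi\ii}\int u^k\Lambda(u)e^{-yu}\,du.
\]
The integral is over an upward vertical line in the strip where $\E e^{uM_{12}}$ converges.

Let $P_k(x)$ be the coefficient of $w^k$ in $e^{xw}/\Lambda(w)$. It is a polynomial with the degree and parity of $k$. Since $\int_\R e^{xw}Q_j(x)\,dx=w^j\Lambda(w)$, we have $2\int_0^\infty P_kQ_j=\delta_{kj}$ for $k,j\in\mathcal K$. The positive eigenvalues are therefore determinantal with kernel $2\sum_{k\in\mathcal K}P_k(x)Q_k(y)$ \citep{Borodin}. Extend the sum to negative $k$, where $P_k=0$, sum the geometric series and rescale. The result is
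\begin{equation}\label{eq:kernel}
K_n(x,y)=\frac n{(2\pi\ii)^2}\oint dw\int du\,\frac{u^n\Lambda(nu)e^{-nyu}}{w^n\Lambda(nw)e^{-nxw}}\,\frac{2w}{u^2-w^2},
\end{equation}
where $w$ circles the origin and $\Re u>|w|$.

\emph{Step 2: descent.} Put $w_c=1/\theta_c$ and
\[
\mathcal S(u)=\log u+\frac{s^2u^2}2-\gamma^{-2}\sum_j\log(1-\gamma^2a_j^2u^2)-E_+u.
\]
Then $\mathcal S'(u)=\psi(1/u)-E_+$, so
\begin{equation}\label{eq:cubic}
\mathcal S(u)-\mathcal S(w_c)=\kappa^3(u-w_c)^3/3+O(|u-w_c|^4).
\end{equation}
The function $u\mathcal S'(u)=1-E_+u+\int u^2(1-bu)^{-1}\nu(db)$ has a double zero at $w_c$. Taking its second divided difference gives
\[
u\mathcal S'(u)=(u-w_c)^2\mathcal J(u),\qquad\mathcal J(u)=\int\frac{\nu(db)}{(1-bw_c)^2(1-bu)}.
\]
On the circle $w=w_ce^{\ii\alpha}$, $0<\alpha<\pi$, it follows that
\[
\partial_\alpha\Re\mathcal S(w)=4w_c\sin^2(\alpha/2)\,\Im\bigl(w\mathcal J(w)\bigr)>0,
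\]
because $\Im\frac w{1-bw}=\Im w/|1-bw|^2$.

On the ray $u=w_c+te^{\ii\pi/4}$, $t>0$, each $(1-bu)^{-1}$ has argument in $(-\pi/4,3\pi/4)$. Pairing $b$ with $-b$ shows that $\Im\mathcal J(u)\ge0$. Thus $\arg\mathcal J(u)\in[0,3\pi/4)$, while $\arg u\in(0,\pi/4)$. Hence
\[
\partial_t\Re\mathcal S(u)=t^2\,\Re\bigl(e^{3\ii\pi/4}\mathcal J(u)/u\bigr)<0.
\]
Both strict inequalities also hold for the limit of $\nu$. They are therefore uniform in $n$ on compact ranges of $\alpha$ and $t$.

For large $u$, consider the region $\Re u\ge w_c/2$, $|\Im u|\ge\Re u-w_c$. There $\Re(u^2)\le2w_c\Re u$, and so $|1-b^2u^2|^2\ge1-4w_c^2/|u|^2$ for every real $b$. The inequality $-\log x\le(1-x)/x$ then gives $-\log|1-b^2u^2|\le(2+o(1))b^2w_c\Re u$ as $|u|\to\infty$. Since $E_+\ge\theta_c+\sigma^2w_c$, we obtain for $|u|\ge C$
\begin{equation}\label{eq:tail}
\Re\mathcal S(u)\le\log|u|-\tfrac12\theta_c\Re u-\tfrac12s^2\bigl(2w_c\Re u-\Re(u^2)\bigr).
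\end{equation}

\emph{Step 3: contours and limit.} Use the local variables $\mathsf u=\kappa n^{1/3}(u-w_c)$ and $\mathsf w=\kappa n^{1/3}(w-w_c)$, and put $d_0=\min(0,d_1,\dots,d_q)-2$. Start in \eqref{eq:kernel} with the line $\Re\mathsf u=d_0+1$.

Expand the $w$-contour to the circle $|w|=w_c$, with three changes.
\begin{itemize}
\item Replace a small fixed arc around $-w_c$ by its chord. This is harmless, since $\Re\mathcal S(-w_c)-\mathcal S(w_c)=2E_+w_c$.
\item In a small fixed disc around $w_c$, follow the two radii of direction $e^{\pm7\ii\pi/12}$. Join them to the circle along the boundary of the disc. By Taylor expansion, $\Re\mathcal S$ increases along these joining arcs away from the circle.
\item In $|\mathsf w|\le L$, for a large constant $L$, use a fixed path in $\Re\mathsf w\le d_0-1$.
\end{itemize}
This contour lies in $|\Re w|<\Re u$, so the poles $w=\pm u$ are not crossed. Next, by \eqref{eq:tail}, bend the $u$-line to the rays $w_c+te^{\pm\ii\pi/4}$. In $|\mathsf u|\le L$, join the rays by a fixed path in $\Re\mathsf u\ge d_0+1$ that meets the real axis only at $d_0+1$.

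On the new contours $|\mathsf u-\mathsf w|\ge2$ and $|u+w|\ge c$. By Step~2, outside the discs of radius $L$,
\[
n\Re(\mathcal S(w)-\mathcal S(w_c))\ge c|\mathsf w|^3,\qquad n\Re(\mathcal S(u)-\mathcal S(w_c))\le-c\min(|\mathsf u|^3,n^{2/3}|\mathsf u|).
\]
Each factor $(1-\theta_{m+j}^2w^2)/(1-\theta_{m+j}^2u^2)$ is $O(1+|\mathsf w|)$ and converges to $(d_j-\mathsf w)/(d_j-\mathsf u)$. By \eqref{eq:cubic} and dominated convergence,
\[
\kappa n^{-2/3}e^{(\kappa n^{1/3}w_c+d_0)(y-x)}K_n(E(x),E(y))\longrightarrow e^{d_0(y-x)}K_{\mathbf d}(x,y).
\]
The left side is $O(e^{-x-y})$ for $x,y$ bounded below. By Hadamard's inequality, the Fredholm series for the joint generating function of the counts converge. The same bounds give continuity in the parameters.
\end{proof}

\subsection{Comparison with the Gaussian model}
If $\Im M$ is positive definite, the eigenvalues of $M$ lie in $\C^+$. Let $\Arg M$ be the sum of their arguments, taken in $(0,\pi)$. This is a continuous branch of $\Im\log\det M$ on a convex set. We use two properties. First, $\Arg M$ is the sum of the values of $\Arg$ at a principal block and at its Schur complement. Indeed, the two sides agree modulo $2\pi$, are continuous, and agree at $\ii I$. Second, differentiation of $\log\det$ shows that for matrices of size $l$
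\begin{equation}\label{eq:lip}
|\Arg M-\Arg M'|\le l\|M-M'\|/\delta\qquad\text{if }\Im M,\Im M'\succeq\delta I.
\end{equation}
The condition $\Im M\succeq\delta I$ passes to Schur complements.

For a matrix $V$ with $n$ rows and a real diagonal $\Omega$, define the Hermitian matrix
\[
\mathcal H(E,\Omega,V)=\begin{pmatrix}n^{2/3}(E-W)&n^{1/2}V\\n^{1/2}V^*&n^{1/3}\Omega\end{pmatrix}.
\]
We always take $|E-E_+|\le Cn^{-2/3}$ and use shifts $\varsigma$ with $|\varsigma|\le C$ and $\Im\varsigma\asymp n^{-0.001}$. Then $z=E+n^{-2/3}\varsigma$ is an edge point, and
\begin{equation}\label{eq:arg}
\Arg(\mathcal H+\varsigma)=\Arg(z-W)+\Arg\bigl(\Omega+n^{-1/3}\varsigma-V^*G(z)V\bigr).
\end{equation}
Put $w_{j,\pm}=(u_j\mp\ii v_j)/\sqrt2$. Let $V_c$ have the columns $w_{j,+}$, $m<j\le m+q$. It is empty when $q=0$.

\begin{propo}\label{prop:compare}
Let $\mathcal H_i=\mathcal H(E_i,\Omega_i,V_c)$ and $\varsigma_i$, $i\le l$, be as above, with $l$ fixed. Let $F:\R^l\to\R$ have bounded derivatives up to order six. Then the values of $\E F\bigl((\Arg(\mathcal H_i+\varsigma_i))_{i\le l}\bigr)$ with all items original and with all items Gaussian differ by $O(n^{-0.01})$.
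\end{propo}

\begin{proof}
It suffices to show that changing the type of one item $k$ in any hybrid costs $O(n^{-1.01})$. Suppress the index $i$ and write $G=G^{(k)}(z)$. Let $V_k$ be row $k$ of $V_c$, and let $V'$ consist of the other rows. Taking the Schur complement at $k$ shows that $\Arg(\mathcal H+\varsigma)$ is an $\mathcal F_k$-measurable quantity plus $\arg\Xi$, where
\[
\Xi=z-y^\top Gy-(V_k-\ii y^\top GV')M^{-1}(V_k^*+\ii V'^*Gy),\qquad M=\Omega+n^{-1/3}\varsigma-V'^*GV'.
\]
The row $V_k$ is $n^{-1/2}$ times a fixed linear function of the standardized loadings $\mathbf u\in\R^{2q}$ of item $k$. Thus $\Xi=z-\mathcal Q(\mathbf v,\mathbf v)$, where $\mathbf v=(y,\mathbf u)$ and $\mathcal Q$ is an $\mathcal F_k$-measurable, complex-valued, symmetric bilinear form on real vectors. The quantity to be compared is therefore $\E\Phi(y,\mathbf u)$ for an \emph{even} $\mathcal F_k$-measurable function $\Phi$.

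\emph{Step 1: derivatives.} Since $\Im M\succeq n^{-1/3}\Im\varsigma$, we have $\|M^{-1}\|\le Cn^{0.335}$. Let $v,v'$ be vectors covered by Lemma~\ref{lem:column}. The matrix $V'$ has independent centered rows and is independent of $G$ and $v$. Hence
\[
\|V'^*Gv\|+\|v^\top GV'\|\prec n^{-1/2}\|Gv\|\prec n^{-0.2}.
\]
Identify $v$ with $(v,0)$ and $\mathbf u$ with $(0,\mathbf u)$. Lemma~\ref{lem:column}, the identity $\Im G=-\eta G^*G$ and the Cauchy--Schwarz inequality give
\[
\mathcal Q(v,v')\prec1,\qquad\Im\mathcal Q(v,v')\prec n^{-0.06},\qquad\mathcal Q(v,\mathbf u)\prec n^{-0.36},\qquad\mathcal Q(\mathbf u,\mathbf u)\prec n^{-0.66}.
\]
At a point $(v,c\mathbf u)$, with $v$ a mixed sum and $c\in[0,1]$, we also have $\Xi=\theta_c+O_\prec(n^{-0.06})$. Since $\Im\Xi\ge\eta$ always, it follows that $\Xi^{-1}\prec1$ and $\Im\Xi^{-1}\prec n^{-0.06}$.

Any derivative of $\log\Xi$ along vectors $y_t,y_{t'}$ is a polynomial with real coefficients in $\Xi^{-1}$ and values of $\mathcal Q$. Its imaginary part is therefore $O_\prec(n^{-0.06})$. By the chain rule, at all such points,
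\begin{equation}\label{eq:deriv}
\partial_{y_t}^a\partial_{y_{t'}}^b\Phi\prec n^{-0.06}\quad(1\le a+b\le6),\qquad\partial_{\mathbf u}^3\Phi\prec n^{-3\cdot0.36}+n^{-0.36-0.66}\le2n^{-1.02}.
\end{equation}

\emph{Step 2: replacement.} First replace $\mathbf u$ by a Gaussian vector. Two moments match, so this costs $O(n^{-1.01})$ by \eqref{eq:deriv}.

Next change the versions of $y_1,\dots,y_T$ in turn, expanding to fourth order. The remainders total $O(T\cdot T^{-2}n^{-0.05})$. The third-order terms have the form $\frac16T^{-3/2}\E\,\partial_{y_t}^3\Phi(v,\mathbf u)$, where $v$ is a mixed sum with $c_t=0$. To bound this expectation, condition also on $y_t$ and make all the remaining summands of $v$ Gaussian, one at a time. By \eqref{eq:deriv} with $a=b=3$, the expectation changes by $O(T\cdot T^{-3/2}n^{-0.05})$. Afterwards it is zero, because $\partial_{y_t}^3\Phi$ is odd and $(v,\mathbf u)$ is conditionally a centered Gaussian vector.

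The third-order terms thus total $O(T\cdot T^{-3/2}\cdot T^{-1/2}n^{-0.05})$. Both totals are $O(n^{-0.05}/T)=O(n^{-1.05})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: smoothed counts.} Let $J=2000$. By partial fractions, the probability density proportional to $\prod_{j\le J}(x^2+j^2)^{-1}$ equals $\sum_j\beta_jj/(\pi(x^2+j^2))$ for constants with $\sum_j\beta_j=1$. Hence
\[
\chi(x)=\pi^{-1}\sum_{j\le J}\beta_j\arg(x+\ii jn^{-0.001})
\]
decreases from $1$ to $0$. For fixed $\delta>0$, it differs from the indicator of $\{x<0\}$ by $O(n^{-3})$ on $|x|\ge\delta$. So the number $n_-(\mathcal H)$ of negative eigenvalues satisfies
\begin{equation}\label{eq:smooth}
\Tr\chi(\mathcal H+\delta)-o(1)\le n_-(\mathcal H)\le\Tr\chi(\mathcal H-\delta)+o(1).
\end{equation}
Each trace is a fixed linear combination of values $\Arg(\mathcal H+\varsigma)$, so Proposition~\ref{prop:compare} applies to it.

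\emph{Step 2: the norm of $W$.} Without a border, $n_-(\mathcal H)$ counts the eigenvalues of $W$ above $E$. Combining \eqref{eq:smooth} with Propositions~\ref{prop:gauss} and~\ref{prop:compare} for $q=0$, and using the symmetry of the spectrum, we obtain for the original items
\begin{equation}\label{eq:normW}
\|W\|=E_++O_\P(n^{-2/3}).
\end{equation}
We claim that at an edge point, with probability tending to one,
\begin{equation}\label{eq:ee}
\Re\,\ee^\top G\ee\ge c,\qquad|\Im\,\ee^\top G\ee|\le n^{-0.06}.
\end{equation}
The second bound follows from Lemma~\ref{lem:directions}(i). For the first, the eigenvalues within $n^{-0.66}$ of $\Re z$ contribute at most $2n^{-0.66}\|G\ee\|^2=o_\P(1)$ to $\ee^\top|G|\ee$. In particular, they carry spectral weight $o_\P(1)$ in $\ee$. By \eqref{eq:normW}, every other eigenvalue $\lambda$ satisfies $\Re(z-\lambda)^{-1}\ge1/(3E_+)$.

\emph{Step 3: centering and noncritical factors.} Let $U$ have the $2r$ columns $w_{j,\pm}$, and let $\Theta$ be diagonal with the corresponding entries $\pm\theta_j$. Then $\ii S=U\Theta U^*$. Let $N(E)$ be the number of eigenvalues of $H$ above $E$. It is the negative index of the form $E-W-U\Theta U^*$ on $\ee^\perp$. Put
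\[
\widehat{\mathcal H}=\mathcal H\bigl(E,\Theta^{-1}\oplus0,(U,\ee)\bigr),\qquad
\mathcal H_c=\mathcal H\bigl(E,\diag(\theta_{m+j}^{-1})_{j\le q},V_c\bigr).
\]
The block $\Theta^{-1}$ has $r$ negative eigenvalues. Bordering a form by $\ee$ and $0$ gives one more negative direction than restricting it to $\ee^\perp$. Additivity of inertia therefore yields $n_-(\widehat{\mathcal H})=N(E)+r+1$.

Consider the last matrix in \eqref{eq:arg} for $\widehat{\mathcal H}$. In case (R), conditional second moments, Proposition~\ref{prop:local}(ii) and Lemma~\ref{lem:directions}(i) give
\[
U^*GU=\g I+O_\P(n^{-0.2}),\qquad\|U^*G\ee\|+\|\ee^\top GU\|=O_\P(n^{-0.2}).
\]
In case (D) the same holds with errors $o_\P(1)$, by Lemma~\ref{lem:directions}(ii). Up to $o_\P(1)$, the block indexed by the columns outside $V_c$ is therefore real and diagonal, with entries $\pm\theta_j^{-1}-\theta_c^{-1}$ and $-\Re\,\ee^\top G\ee$. By Assumption~\ref{ass:signal} and \eqref{eq:ee}, these entries are bounded away from zero, and exactly $m+r+1$ of them are negative. This block thus has inverse $O_\P(1)$, and its $\Arg$ is $\pi(m+r+1)+o_\P(1)$.

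If $q>0$ we are in case (R). Eliminating that block then changes the critical block by $O_\P(n^{-0.4})$. By \eqref{eq:lip}, the effect on $\Arg$ is $O_\P(n^{-0.4+0.335})=o_\P(1)$. In all cases,
\[
\Arg(\widehat{\mathcal H}+\varsigma)=\Arg(\mathcal H_c+\varsigma)+\pi(m+r+1)+o_\P(1).
\]
Write $\mathcal N_\delta(E)=\Tr\chi(\mathcal H_c+\delta)$. Applying \eqref{eq:smooth} to $\widehat{\mathcal H}$ gives
\begin{equation}\label{eq:sandwich}
\mathcal N_\delta(E)-o_\P(1)\le N(E)-m\le\mathcal N_{-\delta}(E)+o_\P(1).
\end{equation}

\emph{Step 4: conclusion.} Adding $\delta$ to $\mathcal H_c$ amounts to increasing $E$ by $\delta n^{-2/3}$ and each critical $\theta_j^{-1}$ by $\delta n^{-1/3}$. Let $N^G_\delta(E)$ be the eigenvalue count in the Gaussian model with these shifted parameters. Step~3 applies to that model with the column $\ee$ omitted. It gives there
\[
\mathcal N_{-\delta}(E)\le N^G_{-2\delta}(E)+o_\P(1),\qquad\mathcal N_\delta(E)\ge N^G_{2\delta}(E)-o_\P(1).
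\]
Let $F$ be bounded, have bounded derivatives, and increase in each coordinate. Put $E_i=E(x_i)$. By \eqref{eq:sandwich} and Proposition~\ref{prop:compare},
\[
\E F\bigl((N^G_{2\delta}(E_i))_i\bigr)-o(1)\le\E F\bigl((N(E_i)-m)_i\bigr)\le\E F\bigl((N^G_{-2\delta}(E_i))_i\bigr)+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$, using Proposition~\ref{prop:gauss}. Choose $F$ to agree on integer vectors $(N_i)$ with the indicator of $\{N_i\ge i\text{ for all }i\le l\}$. We obtain
\[
\P\bigl(\lambda_{m+i}>E(x_i)\text{ for all }i\le l\bigr)\longrightarrow\P\bigl(\mathcal A_i^{\mathbf d}>x_i\text{ for all }i\le l\bigr),
\]
which proves the theorem.\qed

\section{First-order asymptotics and factor recovery}\label{app:first}

\begin{proof}[Proof of Theorems~\ref{thm:first} and~\ref{thm:angles}]
The matrix $H-W$ has bounded rank, so the bulk law follows from Proposition~\ref{prop:local}(i). The limit of $\lambda_{m+j}$ follows from Theorem~\ref{thm:main}. For the outliers we use the determinant argument of \citet{BGN} and \citet{BEF}.

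The resolvent of the compression of $W$ to $\ee^\perp$ is $G_P=G-G\ee\ee^\top G/(\ee^\top G\ee)$. For fixed $z\in\C^+$,
\[
M(z):=U^*G_P(z)U=\g_\mu(z)I+o_\P(1).
\]
This follows from \eqref{eq:normW}, together with Lemma~\ref{lem:directions}(ii) in case (D) and conditional second moments in case (R). By \eqref{eq:normW} and Vitali's theorem, the convergence extends, with derivatives, to compact sets away from $[-E_+,E_+]$.

The eigenvalues of $H$ above $\|W\|$ are the zeros of $\det(I-\Theta M(z))$, with multiplicity. The limit of this determinant is $\prod_j(1-\theta_j^2\g_\mu(z)^2)$. By \eqref{eq:mu}, its zeros above the edge are the points $\psi(\theta_j)$, $j\le m$. Hurwitz's theorem gives the outlier locations.

Let $\widehat w$ be a unit eigenvector for $\lambda_j$ as in Theorem~\ref{thm:angles}, and put $b=U^*\widehat w$. Then $\widehat w=G_P(\lambda_j)U\Theta b$, so
\[
b=M(\lambda_j)\Theta b,\qquad1=-b^*\Theta M'(\lambda_j)\Theta b.
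\]
Since $M(\lambda_j)=\theta_j^{-1}I+o_\P(1)$, every coordinate of $b$ other than $w_{j,+}^*\widehat w$ is $o_\P(1)$. By \eqref{eq:mu}, $\g_\mu'(\psi(\theta))=-1/(\theta^2\psi'(\theta))$, and hence $|w_{j,+}^*\widehat w|^2=\psi'(\theta_j)+o_\P(1)$. The projector onto $\widehat{\mathcal V}_j$ is $\widehat w\widehat w^*+\overline{\widehat w}\widehat w^\top$. Its matrix in the asymptotically orthonormal pair $w_{j,+},w_{j,-}$ is therefore $\psi'(\theta_j)I_2+o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:raw}]
Let $b=P\bigl(T^{-1/2}\sum_tg(x_{tk})\bigr)_{k\le n}$. Then
\[
\gamma^{-1}X=b\ee^\top-\ee b^\top-\ii W,\qquad\|b\|^2=(1+o_\P(1))\,n\|g\|_{L^2}^2.
\]
The rank-two part has eigenvalues $\pm\ii\|b\|$. By \eqref{eq:normW}, $\|W\|=O_\P(1)$, and so $\gamma^{-1}X\ee=b+O_\P(1)$. The inequalities of Weyl and Davis--Kahan give the claims about $\lambda_1(\ii X)$ and its plane. For $j\ge2$, Cauchy interlacing places $\lambda_j(\ii X)$ between $\lambda_j(\ii PXP)$ and $\lambda_{j-1}(\ii PXP)$. Now apply Theorem~\ref{thm:main} with $r=0$.
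\end{proof}

\section{Testing and rankings}\label{app:rank}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By the symmetry of $\nu$, for $\theta>\gamma a_1$,
\[
\psi(\theta)=\theta+\frac{\sigma^2}\theta+\frac{c_f\sigma^4\gamma^2}{\theta^3}+\int\frac{b^4\,\nu(db)}{\theta^3(\theta^2-b^2)}.
\]
Thus $E_+-2\sigma\ge c\gamma^2$. As $\gamma\to0$, minimizing over $\theta$ gives $E_+=2\sigma+c_f\sigma\gamma^2+O(\gamma^4)$, and $\kappa\to\sigma$. Since $n^{2/3}\gamma^2=n^{5/3}/T$, parts (i) and (ii) follow from Theorem~\ref{thm:main} and interlacing.

The variables $n|W_{k\ell}|^2$, $k\ne\ell$, have mean $\sigma^2$ and bounded variance. They are independent for disjoint pairs of items. For pairs sharing one item their covariance is $O(1/T)$, because the corresponding entries of $Z_t$ are uncorrelated. Hence $n^{-1}\Tr W^2=\sigma^2+O_\P(1/n)$. By interlacing and \eqref{eq:normW}, the trimmed sums of squared eigenvalues of $H$ and of $\ii\gamma^{-1}X$ differ from $\Tr W^2$ by $O_\P(1)$. So $\widehat\sigma-\sigma=O_\P(1/n)$, which is negligible.
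\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
For $f=\sign(x-y)$ we have $g(x)=2x-1$, $f_0=0$ and
\[
h(x,y)=\sign(x-y)-2(x-y)=\sum_{j\ge1}\frac2{\pi j}\sin\bigl(2\pi j(x-y)\bigr).
\]
Thus $a_j=1/(\pi j)$, which gives $\sigma^2=1/3$ and $2\sum a_j^4=1/45$. The expansion $\sum_{j\ge1}2\phi/(\pi^2j^2-\phi^2)=1/\phi-\cot\phi$ shows that
\[
\gamma\psi(\gamma/\phi)=k(\phi):=(1+\gamma^2)/\phi-\cot\phi,\qquad0<\phi<\pi.
\]
The critical point of $k$ solves $(\phi/\sin\phi)^2=1+\gamma^2$. At that point,
\[
\gamma E_+=k(\phi)=\frac\phi{\sin^2\phi}-\cot\phi,\qquad\frac{\kappa^3}\gamma=\frac{k''(\phi)}2=\frac{\sin\phi-\phi\cos\phi}{\phi\sin^3\phi}.
\]
Finally $\|PXP\|=\gamma\lambda_1$ and $\gamma^{4/3}n^{-2/3}=T^{-2/3}$, so Theorem~\ref{thm:main} gives \eqref{eq:ranklimit}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Baik et al.(2005)]{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33:1643--1697, 2005.
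\bibitem[Bao(2019)]{Bao} Z. Bao. Tracy--Widom limit for Kendall's tau. \emph{Ann. Statist.} 47:3504--3532, 2019.
\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227:494--521, 2011.
\bibitem[Borodin(1998)]{Borodin} A. Borodin. Biorthogonal ensembles. \emph{Nuclear Phys. B} 536:704--732, 1998.
\bibitem[Bykhovskaya et al.(2026)]{BEF} A. Bykhovskaya, T. Espana and J. Fan. Skew-symmetric factor models. arXiv:2611.28301, 2026.
\bibitem[Chen and Lyu(2026)]{CL} G. Chen and X. Lyu. Tracy--Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416, 2026.
\bibitem[de la Pe\~na and Gin\'e(1999)]{dlPG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem[Dela Cruz and Oberhauser(2026)]{DO} D. Dela Cruz and H. Oberhauser. The singular values of L\'evy's area matrix. arXiv:2606.08928, 2026.
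\bibitem[Ejsmont and Lehner(2020)]{EL} W. Ejsmont and F. Lehner. The free tangent law. arXiv:2004.02679, 2020.
\bibitem[Erd\H{o}s et al.(2012)]{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229:1435--1515, 2012.
\bibitem[Fan et al.(2026)]{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
\bibitem[G\"otze(1985)]{Gotze} F. G\"otze. Asymptotic expansions in functional limit theorems. \emph{J. Multivariate Anal.} 16:1--20, 1985.
\bibitem[Jiang et al.(2011)]{JLYY} X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.} 127:203--244, 2011.
\bibitem[Kallenberg(2005)]{Kallenberg} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem[Kieburg(2017)]{Kieburg} M. Kieburg. Additive matrix convolutions of P\'olya ensembles and polynomial ensembles. arXiv:1710.09481, 2017.
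\bibitem[Kieburg and Zhang(2023)]{KZ} M. Kieburg and J. Zhang. Derivative principles for invariant ensembles. \emph{Adv. Math.} 413, 2023. arXiv:2007.15259.
\bibitem[Kunisky et al.(2024)]{KSY} D. Kunisky, D. A. Spielman and X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.
\bibitem[Kuriki(2010)]{Kuriki} S. Kuriki. Distributions of the largest singular values of skew-symmetric random matrices and their applications to paired comparisons. arXiv:1003.2711, 2010.
\bibitem[Ma and Misiakiewicz(2026)]{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
\bibitem[Maassen(1992)]{Maassen} H. Maassen. Addition of freely independent random variables. \emph{J. Funct. Anal.} 106:409--438, 1992.
\bibitem[Pillai and Yin(2014)]{PY} N. S. Pillai and J. Yin. Universality of covariance matrices. \emph{Ann. Appl. Probab.} 24:935--1001, 2014.
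\bibitem[Silverstein and Bai(1995)]{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54:175--192, 1995.
\bibitem[Sosoe and Smilansky(2016)]{SS} P. Sosoe and U. Smilansky. On the spectrum of random anti-symmetric and tournament matrices. \emph{Random Matrices Theory Appl.} 5:1650010, 2016.
\bibitem[Tropp(2012)]{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.
\bibitem[Zhao(2026)]{Zhao} G. Zhao. A two-spectrum deterministic equivalent for random skew-kernel matrices. arXiv:2611.23095, 2026.
\end{thebibliography}

\end{document}
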